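\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Do Measurements Force a Positive Circuit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Thomas' rule infers a positive circuit from two observations of a system, namely two steady states. We ask which finite sets of measurements of a vector field allow such an inference. In the plane we prove that a positive circuit is forced if and only if two of the measurements already force it, and this is decided by an explicit sign test. All other data are fitted exactly by a smooth field with no positive circuit anywhere, and under strict inequalities by a polynomial one. With three or more variables, no fixed number of measurements can play the role of these two.
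\end{abstract}

\section{Introduction}
In 1981 Thomas proposed that a system cannot have several steady states unless it contains a positive circuit (\cite{Thomas}). After proofs in special cases (\cite{CD,Gouze,PMO,Snoussi}), Soul\'e established the rule for nondegenerate steady states in every dimension (\cite{Soule}), using the univalence theorem of Gale and Nikaido (\cite{GN}). Recently Katz studied the zeros and periodic orbits of planar systems without positive circuits, and pointed out that in applications the right hand side is often known only in part (\cite{Katz}). This suggests the following question. Suppose that the rates of change, or just their signs, have been measured at finitely many states. When must every model of these data contain a positive circuit?

The known results give a sufficient condition which involves two measurements. It is the failure of the inequality by which Mor\'e and Rheinboldt defined $P_0$-functions (\cite{MR}). We prove in Theorem~\ref{plane} that in the plane this condition is also necessary, so that Thomas' rule, applied to subsystems with added decay, accounts for every possible inference. Theorem~\ref{space} shows that this is special to the plane. In dimension three there are data which force a positive circuit although no $N$ of the measurements do, with $N$ as large as we please.

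Theorem~\ref{plane} is an extension theorem in the spirit of Minty's theorem for monotone operators (\cite{Minty}) and of the finiteness principles for Whitney's problem (\cite{Feff}). We know of no earlier result of this kind for circuits. Its first step adapts the theorem of Gy\'arf\'as and Lehel on piercing pairs of intervals (\cite{GL}). A discrete relative of the failure of the two-point test in dimension three is the nonextendible periodic packing with four cubes (\cite{DIP}). Obstructions of unbounded size need a different construction.

\section{What is a Forced Circuit?}
Let $F$ be a $C^1$ vector field on $\mathbb{R}^n$, and put $a_{ij}=\partial F_i/\partial x_j$. We say that $F$ has a \emph{positive circuit} if, at some point and for some distinct indices $i_1,\dots,i_k$,
\begin{equation}
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}>0 .
\end{equation}
The case $k=1$, a positive diagonal entry, is included.

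A \emph{measurement} is a pair $(p,v)\in\mathbb{R}^n\times\mathbb{R}^n$, where $p$ is a state and $v$ is a vector of rates. A \emph{table} is a finite set of measurements with distinct states. The field $F$ \emph{fits} the table if $F(p)=v$ for each of its entries. The table \emph{forces} a positive circuit if every $C^1$ field that fits it has one.

Two measurements $(p,v)$, $(q,w)$ with $p\ne q$ form a \emph{switching pair} if
\begin{equation}\label{switch}
(q_i-p_i)(w_i-v_i)>0\quad\text{for every $i$ with } p_i\neq q_i .
\end{equation}
They form a \emph{restoring pair} if
\begin{equation}\label{restore}
(q_i-p_i)(w_i-v_i)<0\quad\text{for some } i .
\end{equation}
A table is \emph{restoring} if all its pairs are restoring. This is the strict form of having no switching pair. Indeed, a table without switching pairs becomes restoring when each $v$ is replaced by $v-\epsilon p$, for any $\epsilon>0$. In the language of \cite{MR}, the map $p\mapsto -v$ is a $P_0$-function when there is no switching pair, and a $P$-function when the table is restoring.

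Condition \eqref{switch} is a form of multistationarity. Let $F$ fit the two measurements, put $S=\{i:p_i\ne q_i\}$, and freeze the variables outside $S$ at their common values. Then \eqref{switch} holds exactly when $p$ and $q$ are both steady states of
\begin{equation}\label{decay}
\frac{dx_i}{dt}=F_i(x)-\lambda_ix_i+c_i,\qquad i\in S,
\end{equation}
for some decay rates $\lambda_i>0$ and some constant inputs $c_i$.

\section{Problem Description}
A planar field $F=(f,g)$ has no positive circuit if and only if
\begin{equation}\label{npc}
f_x\le0,\qquad g_y\le0,\qquad f_yg_x\le0\qquad\text{on }\mathbb{R}^2 .
\end{equation}
This is the class studied in \cite{Katz}. We also consider its strict version
\begin{equation}\label{strict}
f_x<0,\qquad g_y<0,\qquad f_yg_x\le0\qquad\text{on }\mathbb{R}^2 .
\end{equation}
Our task is to fit every table without switching pairs by a solution of \eqref{npc}, and every restoring table by a polynomial solution of \eqref{strict}.

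The last inequality is not convex, so local solutions cannot simply be averaged. Instead we enlarge the table by prescribing a steady state for each member of a family of decay laws. When consecutive laws differ very little, these steady states tell us how to keep the dependence of $f$ on $y$ apart from the dependence of $g$ on $x$. Throughout, smooth means $C^\infty$.

\section{Preliminary Study}
The first lemma is known (\cite{GN,MR,Soule}). We recall its proof from the Gale--Nikaido theorem (\cite[Theorem 4]{GN}), which states that a differentiable map $\mathbb{R}^m\to\mathbb{R}^m$ is injective if all principal minors of its Jacobian are positive everywhere.

\begin{lemma}\label{nec}
If $F$ has no positive circuit, then no two measurements of $F$ form a switching pair. If in addition all $a_{ii}$ are negative everywhere, then every two form a restoring pair.
\end{lemma}

\begin{proof}
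Let $p\neq q$ violate one of the claims. For $i\in S=\{i:p_i\ne q_i\}$ put $\lambda_i=(F_i(q)-F_i(p))/(q_i-p_i)$. In either case $\lambda_i-a_{ii}>0$ everywhere. Freeze the variables outside $S$ and consider the map $\Phi=(\lambda_ix_i-F_i)_{i\in S}$. In the expansion of a principal minor of its Jacobian, the diagonal term is positive, and a cycle of length $k\ge2$ contributes the factor $-a_{i_1i_2}\cdots a_{i_ki_1}\ge0$. Hence $\Phi$ is injective. But $\Phi(p)=\Phi(q)$.
\end{proof}

We now turn to the plane. We write a measurement $(p,v)$ as $(\xi,\eta)$, where $\xi=(p_1,v_1)$ and $\eta=(p_2,v_2)$. Two points $(s,u)$, $(s',u')$ are \emph{opposed} if $(s-s')(u-u')<0$. Thus two measurements form a restoring pair when their points $\xi$ are opposed or their points $\eta$ are opposed.

A \emph{staircase} is a curve $\pi=\{(s(t),u(t)):t\in\mathbb{R}\}$, where $s$ and $u$ are nondecreasing and $s(t)+u(t)=t$. It may be viewed as the graph of a decay law, with jumps allowed. A staircase is continuous, contains no two opposed points, and meets every line of negative slope. We order it by $t$. Finitely many intervals of $\pi$ which are nonempty and meet pairwise have a common point (the Helly property).

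\begin{lemma}\label{int}
Let $\pi$ be a staircase, and let $I(\xi)$ be the set of points of $\pi$ opposed to $\xi$.
\begin{enumerate}
\item $I(\xi)$ is an interval of $\pi$. It is empty if and only if $\xi\in\pi$.
\item Let $\xi,\xi'$ be opposed. If neither lies on $\pi$, then $I(\xi)$ meets $I(\xi')$. If $\xi\in\pi$, then $\xi\in I(\xi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points of $\pi$ strictly above and to the left of $\xi$ form an interval, and so do those strictly below and to the right. One of these intervals is empty, since $\pi$ has no opposed points. If $\xi\in\pi$, both are empty. If $\xi\notin\pi$, any line of negative slope through $\xi$ meets $\pi$ in a point of $I(\xi)$. For part 2, use the line through $\xi$ and $\xi'$.
\end{proof}

\begin{lemma}\label{add}
Let $T$ be a restoring planar table and let $\pi,\pi'$ be staircases. Then $T$ is contained in a restoring table which has an entry in $\pi\times\pi'$. No restoring table has two such entries.
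\end{lemma}

\begin{proof}
The last claim holds because staircases have no opposed points. Assume that none of the entries $(\xi_k,\eta_k)$ of $T$ lies in $\pi\times\pi'$. Let $I_k\subset\pi$ and $J_k\subset\pi'$ be the intervals of points opposed to $\xi_k$ and to $\eta_k$. We need $\xi\in\pi$ and $\eta\in\pi'$ such that
\begin{equation}\label{pierce}
\xi\in I_k\quad\text{or}\quad\eta\in J_k\qquad\text{for every }k .
\end{equation}
Put $\hat I_k=I_k$ if $\xi_k\notin\pi$, and $\hat I_k=\{\xi_k\}$ otherwise. By Lemma~\ref{int} these intervals are nonempty, and $\hat I_k$ meets $\hat I_l$ whenever $\xi_k,\xi_l$ are opposed.

Call a set $C$ of indices \emph{critical} if $C=\{k\}$ with $J_k$ empty, or $C=\{k,l\}$ with $J_k,J_l$ nonempty and disjoint. We claim that
\[
U_C=\bigcup_{k\in C}I_k
\]
is an interval containing $\hat I_k$ for each $k\in C$. In the first case $\eta_k\in\pi'$, so $\xi_k\notin\pi$ and the claim is clear. In the second case $\eta_k,\eta_l$ are not opposed, by Lemma~\ref{int}. Hence $\xi_k,\xi_l$ are opposed, and the claim follows from the same lemma.

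Next we show that $U_C$ meets $U_D$ for any critical $C,D$. Suppose not. For $k\in C$ and $l\in D$ the sets $\hat I_k,\hat I_l$ are then disjoint. So $k\ne l$, the points $\xi_k,\xi_l$ are not opposed, and therefore $\eta_k,\eta_l$ are opposed. If $D=\{l\}$, then $\eta_l$ lies on $\pi'$ and belongs to $J_k$ for all $k\in C$, which is impossible. The same applies if $C$ has one element. In the remaining case write $C=\{k,k'\}$ and $D=\{l,l'\}$, with $J_k$ before $J_{k'}$ and $J_l$ before $J_{l'}$. Lemma~\ref{int} gives a point of $J_k\cap J_{l'}$ and a point of $J_{k'}\cap J_l$. Each of them strictly precedes the other, a contradiction.

By the Helly property some $\xi\in\pi$ lies in every $U_C$. The set $\{k:\xi\notin I_k\}$ contains no critical set. So its intervals $J_k$ are nonempty and meet pairwise, and some $\eta\in\pi'$ lies in all of them. This gives \eqref{pierce}.
\end{proof}

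\section{Planar Tables}
In this section we construct the fields. We first assign values on a grid, then pass to smooth functions, and finally to polynomials.

\subsection{Smooth Fields}

\begin{lemma}\label{grid}
Let $T$ be a restoring planar table whose states and rates have all their coordinates in $\{0,1,\dots,L\}$, and put $M=L^2$. There are numbers $\varphi(c,b)$ and $\psi(a,c)$, defined for $a,b\in\{0,1,\dots,M\}$ and $c\in\{0,\frac12,1,\dots,M\}$, such that:
\begin{enumerate}
\item $\varphi(c,b)$ and $\psi(a,c)$ are nonincreasing in $c$.
\item $(\varphi(Lp),\psi(Lp))=v$ for every $(p,v)\in T$.
\item For all $a,b<M$,
\begin{equation}\label{weave}
\varphi(a+\tfrac12,b)=\varphi(a+\tfrac12,b+1)\quad\text{or}\quad
\psi(a,b+\tfrac12)=\psi(a+1,b+\tfrac12).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We sweep the square $[0,L]^2$ by staircases $\pi_0,\dots,\pi_M$. Each is a lattice path from $(0,0)$ to $(L,L)$, continued outside the square along the diagonal. The path $\pi_0$ follows the left and top sides. List the unit squares as $S_0,\dots,S_{M-1}$, column by column from the left, and from top to bottom within each column. The path $\pi_a$ contains the left and top sides of $S_a$, and $\pi_{a+1}$ is obtained by replacing them with the bottom and right sides. In particular
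\begin{equation}\label{column}
\{j\}\times[0,L]\subset\pi_{jL},\qquad j=0,\dots,L .
\end{equation}
By repeated use of Lemma~\ref{add}, enlarge $T$ to a restoring table with exactly one entry $(\xi_{a,b},\eta_{a,b})$ in each $\pi_a\times\pi_b$. Different indices may give the same entry.

Define the rounded height $\rho(s,u)=(\lfloor u\rfloor+\lceil u\rceil)/2$. For $a<M$ define $\rho_a$ on $\pi_a\cup\pi_{a+1}$ as follows. On $\pi_a\cap\pi_{a+1}$ it equals $\rho$. At all other points it equals the height of the centre of $S_a$. Inspection of the four sides of $S_a$ gives
\begin{equation}\label{order}
\rho\ge\rho_a\ \text{ on }\pi_a,\qquad \rho_a\ge\rho\ \text{ on }\pi_{a+1}.
\end{equation}
A point of $\pi_a\cap\pi_{a+1}$ is opposed to no point of either path. Therefore
\begin{equation}\label{same}
\rho_a(\xi)=\rho_a(\xi')\quad\text{if }\xi,\xi'\in\pi_a\cup\pi_{a+1}\text{ are equal or opposed.}
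\end{equation}

The points $\eta_{a,b}$ and $\eta_{a+1,b}$ both lie on $\pi_b$, so they are not opposed. Hence $\xi_{a,b}$ and $\xi_{a+1,b}$ are equal or opposed. Likewise $\eta_{a,b}$ and $\eta_{a,b+1}$ are equal or opposed. By \eqref{same} we may define
\begin{align*}
\varphi(a,b)&=\rho(\xi_{a,b}), & \varphi(a+\tfrac12,b)&=\rho_a(\xi_{a,b})=\rho_a(\xi_{a+1,b}),\\
\psi(a,b)&=\rho(\eta_{a,b}), & \psi(a,b+\tfrac12)&=\rho_b(\eta_{a,b})=\rho_b(\eta_{a,b+1}).
\end{align*}
Part 1 follows from \eqref{order}. By \eqref{column}, an entry $(p,v)$ of $T$ is the entry with index $(a,b)=Lp$. Its rates are integers, which gives part 2. Finally, compare the entries with indices $(a,b)$ and $(a+1,b+1)$. Their points $\xi$, or else their points $\eta$, are equal or opposed. By \eqref{same} this gives the first or the second equality in \eqref{weave}.
\end{proof}

We shall use the following partition of unity on $\mathbb{R}$. Put $E_b=[b+\frac25,b+\frac35]$ for $0\le b<M$. Let $\chi_0,\dots,\chi_M$ be smooth and nonnegative, with sum $1$, such that $\chi_b=1$ between $E_{b-1}$ and $E_b$, and $\chi_b+\chi_{b+1}=1$ on $E_b$. At the ends, $\chi_0=1$ to the left of $E_0$ and $\chi_M=1$ to the right of $E_{M-1}$.

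\begin{lemma}\label{smooth}
A planar table $T$ without switching pairs is fitted by a smooth field with $f_x\le0$ and $g_y\le0$, such that the supports of $f_y$ and $g_x$ are compact, disjoint, and contain no state of $T$.
\end{lemma}

\begin{proof}
First let $T$ be as in Lemma~\ref{grid}, and let $\Lambda$ exceed all $|\varphi|$ and $|\psi|$. For each $b$ choose a smooth nonincreasing function $\varphi_b$ with
\[
\varphi_b(x)=\varphi(c,b)\quad\text{for }|x-c|\le\tfrac15,\qquad c=0,\tfrac12,\dots,M,
\]
which equals $\Lambda$ for $x\le-1$ and $-\Lambda$ for $x\ge M+1$. Choose $\psi_a(y)$ in the same way from $\psi(a,c)$. Put
\begin{equation}
f(x,y)=\sum_b\chi_b(y)\varphi_b(x),\qquad g(x,y)=\sum_a\chi_a(x)\psi_a(y).
\end{equation}
Then $f_x,g_y\le0$. The support of $f_y$ lies in $[-1,M+1]\times\bigcup E_b$, and that of $g_x$ lies in $\bigcup E_a\times[-1,M+1]$. These sets are compact and miss $\mathbb{Z}^2$. They meet only in the squares $E_a\times E_b$. In a neighborhood of such a square,
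\begin{align*}
f_y&=\chi_{b+1}'(y)\,\bigl(\varphi(a+\tfrac12,b+1)-\varphi(a+\tfrac12,b)\bigr),\\
g_x&=\chi_{a+1}'(x)\,\bigl(\psi(a+1,b+\tfrac12)-\psi(a,b+\tfrac12)\bigr).
\end{align*}
By \eqref{weave} one of these vanishes identically, so the supports are disjoint. The field $(f,g)(Lx,Ly)$ fits $T$ and has the required properties.

Now let $T$ be any table without switching pairs. Take $\epsilon>0$ so small that $v_i<w_i$ implies $v_i-\epsilon p_i<w_i-\epsilon q_i$, for all entries $(p,v),(q,w)$ and both $i$. The table of the pairs $(p,v-\epsilon p)$ is restoring. In each of its four columns replace the numbers by their ranks, giving equal ranks to equal numbers. The new table is still restoring, so the first part gives a field $(f,g)$ that fits it.

There are increasing diffeomorphisms $X,Y$ of $\mathbb{R}$ which send the coordinates of the original states to their ranks. By the choice of $\epsilon$ there are also smooth nondecreasing functions $\alpha_1,\alpha_2$ such that $\alpha_i$ sends the rank of $v_i-\epsilon p_i$ to $v_i$. The field
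\[
\bigl(\alpha_1(f(X(x),Y(y))),\ \alpha_2(g(X(x),Y(y)))\bigr)
\]
fits $T$, and it keeps the required properties by the chain rule.
\end{proof}

\subsection{Polynomial Fields}
Nonzero polynomials cannot have disjoint supports. We therefore arrange that $f_y$ and $-g_x$ change sign together, along the zero set of one polynomial $H$.

\begin{lemma}\label{poly}
A restoring planar table $T$ is fitted by a polynomial field satisfying \eqref{strict}.
\end{lemma}

\begin{proof}
\emph{Step 1: a common factor.} For small $\epsilon>0$ the table of the pairs $(p,v+\epsilon p)$ is restoring. Apply Lemma~\ref{smooth} to it and subtract $\epsilon(x,y)$. We obtain a field $(f,g)$ which fits $T$, has $f_x,g_y\le-\epsilon$, and has the support properties of that lemma.

Take disjoint bounded neighborhoods of three compact sets: the support of $f_y$, the support of $g_x$, and the set of states. Let $\theta_1,\theta_2,\theta_3$ be smooth functions supported in these neighborhoods and equal to $1$ near the respective sets. Put $P=(\theta_1+\theta_3)^2$ and $Q=(\theta_2+\theta_3)^2$. Let $H$ be smooth, equal to $f_y-g_x$ on the three neighborhoods, and equal to $1$ outside a disc. Then $f_y=HP$ and $g_x=-HQ$, so
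\begin{equation}\label{form}
f=A(x)+\int_0^y(HP)(x,t)\,dt,\qquad g=B(y)-\int_0^x(HQ)(t,y)\,dt
\end{equation}
with smooth $A,B$. Write $r=\sqrt{x^2+y^2}$. After rescaling the variables we may assume that the states lie in $r<1$ and that $H=1$ for $r\ge1$. Put $K=[-10,10]^2$.

\emph{Step 2: polynomials that work on $K$.} For fixed $P,Q$, the values of \eqref{form} at the states depend linearly on the triple $(H,A,B)$. This linear map is onto $\mathbb{R}^{2|T|}$. To see this, add to $H$ a small positive bump centred just above a state, where $P=1$. Choose its support to miss the horizontal lines through states and the other vertical lines through states. This shifts the values of $f$ above the bump relative to those below it on the same vertical line, and changes no other measured value. Together with changes of $A$, such bumps produce every change in the measured values of $f$. The same holds for $g$. Since polynomials are dense, some space $V$ of polynomial triples is mapped isomorphically onto $\mathbb{R}^{2|T|}$. Fix $V$ and a norm on it.

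Replace $H,A,B,P,Q$ by polynomials within $\delta$ of them in the $C^1$ norm on $r\le30$. As $P,Q$ are squares of smooth functions, we can take the new $P,Q$ to be squares of polynomials plus positive constants. Next add $(r/15)^{2k}$ to $H$. We take $k$ so large that this term has the following properties:
\begin{enumerate}
\item Its $C^1$ norm on $K$ is less than $\delta$.
\item For every $(H_1,A_1,B_1)$ in the unit ball of $V$, it has higher degree than $H$ and $H_1$, and exceeds $|H|+|H_1|$ for $r\ge30$.
\end{enumerate}
The field \eqref{form} now fits $T$ with error $O(\delta)$. With the new $P,Q$, the linear map on $V$ is still invertible, and its inverse is bounded as $\delta\to0$. We remove the error by adding an element of $V$ of norm $O(\delta)$.

For small $\delta$ we have thus obtained a polynomial field \eqref{form} which fits $T$ and has $f_x,g_y<0$ on $K$. Moreover $P,Q>0$ everywhere, $H>0$ for $r\ge1$, and the leading form of $H$ is a positive multiple of $r^{2k}$.

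\emph{Step 3: the rest of the plane.} Put
\[
\ell_1=\frac{y-2x}{5},\qquad \ell_2=\frac{2y-x}{5},\qquad \nu=\max(|\ell_1|,|\ell_2|).
\]
Then $\nu$ is a norm, $\{\nu\le2\}\subset K$, and $\nu\ge\frac12$ implies $r>1$. For odd $m$ let
\[
\Omega=H^2\prod_{(p,v)\in T}\bigl((x-p_1)^2+(y-p_2)^2\bigr),\qquad W=\ell_1^m+\ell_2^m .
\]
The polynomial $\tilde f=f+\Omega W$ agrees with $f$ at the states. We claim that, for large $m$, $\tilde f_x<0$ and $\tilde f_y$ has the sign of $H$ everywhere.

On $\{\nu\ge\frac12\}$ the polynomial $\Omega$ is positive, and its leading form is positive definite. So $\Omega\ge c$ and $|\nabla\Omega|\le C\Omega/\nu$ there, for some constants $c,C>0$. Also $|W|\le2\nu^m$, while $-W_x$ and $W_y$ are at least $m\nu^{m-1}/5$. Hence, for large $m$,
\begin{equation}
\min\bigl(-(\Omega W)_x,\ (\Omega W)_y\bigr)\ge\Bigl(\frac m5-2C\Bigr)\Omega\,\nu^{m-1}\ge\nu^{m-1}
\qquad\text{for }\nu\ge\tfrac12 .
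\end{equation}
In this region $f_y=HP>0$, so $\tilde f_y>0$. For $\frac12\le\nu\le2$ we have $f_x<0$, so $\tilde f_x<0$. For $\nu\ge2$ we have $\nu^{m-1}>|f_x|$ once $m$ is large, so again $\tilde f_x<0$.

On $\{\nu\le\frac12\}$ both $W$ and $\nabla W$ tend uniformly to zero as $m\to\infty$. Since $H$ divides $\Omega$ and $\Omega_y$, we have $\tilde f_x=f_x+o(1)$ and $\tilde f_y=H\,(P+o(1))$ there. This proves the claim.

Apply the same argument to $g$, with $y$ replaced by $-y$ in $\ell_1,\ell_2$. It gives $\tilde g$ such that $\tilde g_y<0$ and $\tilde g_x$ has the sign of $-H$ everywhere. The field $(\tilde f,\tilde g)$ fits $T$ and satisfies \eqref{strict}.
\end{proof}

We can now answer the planar question.

\begin{theorem}\label{plane}
Let $T$ be a planar table.
\begin{enumerate}
\item $T$ forces a positive circuit if and only if it contains a switching pair. If it contains none, it is fitted by a smooth field with $f_x\le0$, $g_y\le0$ and $f_yg_x\equiv0$.
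\item $T$ is fitted by a $C^1$ field satisfying \eqref{strict} if and only if it is restoring. In that case the field can be chosen polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{nec} and~\ref{smooth} give part 1. Lemmas~\ref{nec} and~\ref{poly} give part 2.
\end{proof}

\begin{corollary}
Prescribe the signs of $f$ and $g$, in $\{-1,0,1\}$, at finitely many points of the plane. A field without positive circuits has these signs if and only if the table of signs has no switching pair.
\end{corollary}

\begin{proof}
A switching pair of signs is a switching pair for any rates with those signs. If there is none, fit the table of signs itself by Theorem~\ref{plane}.
\end{proof}

\begin{corollary}
Every $P$-function on a finite subset of $\mathbb{R}^2$ extends to a polynomial map of $\mathbb{R}^2$ whose Jacobian has positive principal minors everywhere.
\end{corollary}

\begin{proof}
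Apply part 2 of Theorem~\ref{plane} to its negative. By \eqref{strict}, $f_xg_y-f_yg_x>0$.
\end{proof}

\begin{remark}
The field $(-2x-y,\,-x-2y)$ describes mutual inhibition and has a positive circuit at every point. All its tables are restoring, since $(q-p)\cdot(w-v)<0$. So any finite set of exact measurements of it is also produced by a polynomial field with no positive circuit at all.
\end{remark}

\begin{remark}
In part 1 of Theorem~\ref{plane} the field cannot always be analytic. Prescribe $f=0,0,-1$ and $g=0$ at $(0,0),(1,0),(2,0)$. There is no switching pair, but \eqref{npc} makes $f(x,0)$ vanish for $0\le x\le1$.
\end{remark}

\section{Three or More Variables}
A third variable makes it possible to confine the value of $g$ at an unmeasured state without revealing the value of $f$ there. We use this to hide a long chain of inequalities. Write $F=(f,g,h)$, with variables $(x,y,z)$. Fix $N\ge1$ and put
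\begin{equation}
y_j=3j+3(-1)^j,\qquad g_j=-3j+3(-1)^j,\qquad 0\le j\le N+1 .
\end{equation}
These numbers satisfy
\begin{equation}\label{near}
(y_{j+1}-y_j,\ g_{j+1}-g_j)\in\{(-3,-9),\ (9,3)\},
\end{equation}
\begin{equation}\label{far}
y_l-y_j\ge3,\qquad g_j-g_l\ge3\qquad\text{for }l\ge j+2 .
\end{equation}
The table $T_N$ has two end entries,
\begin{equation}\label{ends}
\begin{aligned}
F(0,y_0,0)&=(-1,\ g_0,\ 0),\\
F(N+1,y_{N+1},0)&=(1,\ g_{N+1},\ -3N-3),
\end{aligned}
\end{equation}
and, for each $j=1,\dots,N$, a \emph{link} of two entries,
\begin{equation}\label{link}
\begin{aligned}
F(j,y_j,-1)&=(-1,\ g_j,\ -3j),\\
F(j,y_j+1,1)&=(1,\ g_j-1,\ 1-3j).
\end{aligned}
\end{equation}

\begin{lemma}\label{forced}
$T_N$ forces a positive circuit.
\end{lemma}

\begin{proof}
Suppose that $F$ fits $T_N$ and has no positive circuit. By Lemma~\ref{nec} no two measurements of $F$ form a switching pair. Let $1\le j\le N$. Since $h$ is nonincreasing in $z$, \eqref{link} gives
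\[
h(j,y_j+1,0)\ge1-3j>h(j,y_j,-1),\qquad h(j,y_j,0)\le-3j<h(j,y_j+1,1).
\]
Each of these compares two states with the same $x$, between which $y$, $z$ and $h$ increase together. So $g$ cannot increase between them, that is,
\[
g(j,y_j+1,0)\le g_j,\qquad g(j,y_j,0)\ge g_j-1 .
\]
By continuity there is a state $q^j=(j,s_j,0)$ with
\begin{equation}\label{hidden}
y_j\le s_j\le y_j+1,\qquad g_j-1\le g(q^j)\le g_j .
\end{equation}
The two states in \eqref{ends} also satisfy \eqref{hidden}. We call them $q^0$ and $q^{N+1}$.

From $q^j$ to $q^{j+1}$ the variable $z$ is unchanged and $x$ increases. By \eqref{near} and \eqref{hidden}, the increments of $y$ and $g$ have a positive product. As the pair is not switching, $f(q^{j+1})\le f(q^j)$. Hence $1=f(q^{N+1})\le f(q^0)=-1$, a contradiction.
\end{proof}

\begin{lemma}\label{free}
If any one link is removed from $T_N$, the remaining table is fitted by a smooth field without positive circuits.
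\end{lemma}

\begin{proof}
Remove link $k$, and put $y^*=\max_{j<k}y_j+\frac32$ and $g^*=\min_{j<k}g_j-2$. By \eqref{far},
\[
y_j+1<y^*<y^*+1<y_l,\qquad g_j-1>g^*>g_l\qquad\text{for } j<k<l .
\]
So for each $j\ne k$ there is a smooth nonincreasing function $\gamma_j$ with
\[
\gamma_j(y_j)=g_j,\qquad\gamma_j(y_j+1)=g_j-1,\qquad\gamma_j=g^*\ \text{ on }[y^*,y^*+1].
\]
Put $\gamma_k\equiv g^*$. Choose four more smooth functions on $\mathbb{R}$:
\begin{enumerate}
\item $\sigma$ is nondecreasing, and $\sigma(t)=\operatorname{sign}t$ for $|t|\ge\frac12$.
\item $\zeta(y)=\frac12$ for $y\le y^*$, and $\zeta(y)=-\frac12$ for $y\ge y^*+1$.
\item $\beta$ is supported in $(-\frac25,\frac25)$, with $\beta(0)=1$ and $|\beta'|\le3$.
\item $\theta$ takes values in $[0,1]$, with $\theta(0)=0$ and $\theta(1)=1$.
\end{enumerate}
With the partition of unity of Section 5, taken for $M=N+1$, define
\begin{equation}
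\begin{aligned}
f&=\sigma(z-\zeta(y)),\\
g&=\sum_{j=0}^{N+1}\chi_j(x)\gamma_j(y),\\
h&=-3x+\sum_{j=1}^N\beta(x-j)\,\theta(y-y_j).
\end{aligned}
\end{equation}
Substitution shows that this field satisfies \eqref{ends}, and \eqref{link} for $j\ne k$.

We check all the circuits. On the diagonal, $f_x=h_z=0$ and $g_y\le0$. Since $g_z=0$, the products $g_zh_y$ and $f_yg_zh_x$ vanish. Next, $f_z\ge0\ge h_x$, so $f_zh_x\le0$. The derivative $f_y$ is nonzero only for $y^*<y<y^*+1$, where $g$ is constant, so $f_yg_x=0$. Finally, $h_y$ is nonzero only where $|x-j|<\frac25$ for some $j$. There $g_x=0$, so $f_zh_yg_x=0$.
\end{proof}

\begin{theorem}\label{space}
For every $n\ge3$ and every $N$ there is a table in $\mathbb{R}^n$ which forces a positive circuit, although any $N$ of its entries are fitted by a smooth field without positive circuits. Thus forcing can be tested on subtables of bounded size if and only if $n\le2$, and then pairs suffice.
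\end{theorem}

\begin{proof}
For $n=3$ take $T_{N+1}$. Any $N$ entries miss one of its $N+1$ links, so Lemmas~\ref{forced} and~\ref{free} apply. For $n>3$ append zeros to the states and the rates. Given a field that fits this table, set the new variables to zero and apply Lemma~\ref{forced} to its first three components. The fields of Lemma~\ref{free} extend by zero components. The case $n=2$ is Theorem~\ref{plane}, and the case $n=1$ is interpolation by a nonincreasing function.
\end{proof}

\begin{remark}
For $N\ge3$ the table $T_N$ has no switching pair, by Lemmas~\ref{nec} and~\ref{free}. So no two of its states are steady states of a common system \eqref{decay}, and yet a positive circuit is forced. This conclusion does not depend on exact rates: the proof of Lemma~\ref{forced} still applies when each rate is changed by less than $\frac12$, with the bounds on $g$ in \eqref{hidden} widened by $\frac12$.
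\end{remark}

\end{document}
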